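# A MIDPOINT PROOF OF THE LOWER BOUND THEOREM FOR ℓ₂-ℓ_p MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Xu, and Ye proved that, at a local minimizer of $\|Ax-b\|^2+\lambda\|x\|_p^p$ with $\lambda>0$ and $0<p<1$, the nonzero entries obey an explicit lower bound and the corresponding columns of $A$ are linearly independent. We obtain both facts, with strict inequality in the bound, from one comparison of the objective values at $x$ and $x\pm h$. No Hessian or second order optimality condition is needed. The residual and norm estimates in their theorem then follow by one differentiation. The norm estimate requires a factor $\sqrt{\|x\|_0}$ that is missing from the published statement, and we show by an example that it is false without this factor. The same inequality also gives a short proof that each support carries at most one local minimizer.

**Key words.** sparse solution, $\ell_p$ regularization, local minimizer, lower bound, midpoint inequality

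**AMS subject classifications.** 90C26, 90C46

## 1. Introduction

Given a nonzero matrix $A=(a_1,\dots,a_n)\in R^{m\times n}$, a vector $b\in R^m$, and parameters $\lambda>0$ and $0<p<1$, we study the local minimizers of

$$
f(x)=\|Ax-b\|^2+\lambda\sum_{i=1}^n|x_i|^p. \tag{1.1}
$$

The main theorem of Chen, Xu, and Ye [1, Theorem 2.1] explains why these minimizers are sparse. Every nonzero entry $x_i$ has absolute value at least

$$
L_i=\left(\frac{c}{\|a_i\|^2}\right)^{\frac1{2-p}},\qquad\text{where}\quad c=\frac{\lambda p(1-p)}2, \tag{1.2}
$$

and the columns of $A$ indexed by the support of $x$ are linearly independent. The theorem also estimates the residual and the norm of $x$. An earlier lower bound of this kind, with a less explicit constant, is due to Nikolova [5].

The proof in [1] has three stages. It passes to a smooth problem in the nonzero variables, applies the second order necessary condition to that problem, and draws the two conclusions from the resulting semidefinite matrix. Lu [4, Proposition 2.1 and Theorem 2.2] takes the same route for more general data-fitting terms. Hu, Li, Meng, and Yang [3, Theorem 3.2] add a fourth stage, in which third and fourth derivatives show that the matrix is positive definite. This makes the lower bound strict.

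Our main contribution is to replace all four stages by a single inequality. The average of $f(x+h)$ and $f(x-h)$ contains no terms of odd order in $h$. Its quadratic part is given exactly by the parallelogram law, and the rest is controlled by the signs of the binomial coefficients. The lower bound and the linear independence can then be read off directly. The simplification concerns these two assertions. The residual and norm estimates are routine consequences, which we derive essentially as in [1].

Comparing $x$ with $x\pm h$ is a classical device. For $Ah=0$ it is the usual concavity argument that minimizers of $\|x\|_p^p$ under linear constraints are basic solutions; cf. [2]. The inequality that we reach, (2.3) below, is the positive definiteness established in [3], and the sign of the fourth order term is decisive there too. What we offer is a direct derivation of that inequality.

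Two formulas in [1, Theorem 2.1] need correction. In part (3), the expression $B^TA(x^*-b)$ is a misprint for $B^T(Ax^*-b)$, which is the quantity estimated in the proof. In part (4), a factor $\sqrt{\|x^*\|_0}$ is missing. We prove (4) with this factor, and Example 4.2 shows that no factor of smaller order will do.

Our second contribution concerns the number of local minimizers. The proof of [1, Corollary 2.1] asserts that each support carries at most one. Hu et al. describe this assertion as unclear, and they obtain finiteness by proving uniqueness for each sign pattern instead [3, Corollary 3.3]. We show that the original assertion is true.

Section 2 contains the proof of the main theorem and its consequences. Section 3 carries the lower bounds over to the smoothed problem of [1], and section 4 gives two examples.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $e_i$ for the $i$th coordinate vector. The support of $x$ is $\{i: x_i\ne0\}$, and $\|x\|_0$ is its cardinality. The submatrix of $A$ with columns indexed by $S$ is $A_S$. We put $L_i=+\infty$ if $a_i=0$, and $\psi(t)=|t|^{p-1}\operatorname{sign}(t)$ for $t\neq0$.

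## 2. Lower bounds from a midpoint comparison

**THEOREM 2.1** (the second order bound). *Let $x\neq0$ be a local minimizer of $f$ with support $\Lambda$. Put $k=|\Lambda|$, $B=A_\Lambda$, and $\eta=\frac{\lambda p}{2}(\min_{i\in\Lambda}L_i)^{p-1}$. Then:*

(1) *$|x_i|>L_i$ for every $i\in\Lambda$.*

(2) *The columns of $B$ are linearly independent.*

(3) $\|B^T(Ax-b)\|\le\sqrt k\,\eta$.

(4) $\|x\|\le\|(B^TB)^{-1}B^Tb\|+\sqrt k\,\eta\,\|(B^TB)^{-1}\|$.

*If all columns of $A$ have norm one, then $\eta=\left(\frac{\lambda p}{2}\right)^{\frac1{2-p}}\left(\frac1{1-p}\right)^{\frac{1-p}{2-p}}$.*

*Proof.* For $j\ge1$, the binomial coefficient $\binom p{2j}$ has $2j-1$ negative factors and so is negative. Hence

$$
\frac{(1+s)^p+(1-s)^p}{2}=\sum_{j\ge0}\binom p{2j}s^{2j}<1-\frac{p(1-p)}2s^2\qquad(0<|s|<1). \tag{2.1}
$$

Let $h\ne0$ be supported in $\Lambda$ and so small that $f(x\pm h)\ge f(x)$ and $|h_i|<|x_i|$ for $i\in\Lambda$. Apply the parallelogram law to the first term of $f$, and apply (2.1) with $s=h_i/x_i$ to each penalty term with $h_i\neq0$. This gives

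$$
0\le\frac{f(x+h)+f(x-h)}2-f(x)<\|Ah\|^2-c\sum_{i\in\Lambda}|x_i|^{p-2}h_i^2. \tag{2.2}
$$

The last expression is homogeneous in $h$, so

$$
\|Ah\|^2>c\sum_{i\in\Lambda}|x_i|^{p-2}h_i^2\qquad\text{for every }h\ne0\text{ supported in }\Lambda. \tag{2.3}
$$

Taking $h=e_i$ gives (1). Since (2.3) excludes $Ah=0$, it also gives (2).

For $i\in\Lambda$, the derivative of $t\mapsto f(x+te_i)$ vanishes at $t=0$, that is,

$$
a_i^T(Ax-b)=-\frac{\lambda p}2\,\psi(x_i). \tag{2.4}
$$

By (1), each of the $k$ entries of $v=B^T(Ax-b)$ therefore has absolute value at most $\eta$, which gives (3). Then (4) follows from $x_\Lambda=(B^TB)^{-1}(B^Tb+v)$. The value of $\eta$ for unit columns comes from substituting (1.2). □

Inequality (2.3) also determines a local minimizer from its support. Let $\sigma$ be the largest value of $\|(A_S^TA_S)^{-1}\|$ over nonempty sets $S$ of linearly independent columns. This is the constant of [1, Corollary 2.1], because enlarging $S$ to a basis of the column space cannot decrease that norm.

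**COROLLARY 2.1.** *Distinct local minimizers of $f$ have distinct supports. Hence there are at most $\sum_{k=0}^{\operatorname{rank}A}\binom nk$ local minimizers. Each of them satisfies $\|x\|\le\sigma\|A^Tb\|$.*

*Proof.* For nonzero real numbers $s$ and $t$,

$$
(s-t)\big(\psi(t)-\psi(s)\big)\le\frac{1-p}2\big(|s|^{p-2}+|t|^{p-2}\big)(s-t)^2. \tag{2.5}
$$

Indeed, the left side is negative if $st<0$. Otherwise we may assume by symmetry that $0<t\le s$. Then $\psi(t)-\psi(s)=(1-p)\int_t^s r^{p-2}\,dr$, and (2.5) holds because the convex function $r^{p-2}$ lies below its chord.

Suppose that $x\ne y$ are local minimizers with the same support $\Lambda$, and put $h=x-y$. Subtract (2.4) at $y$ from (2.4) at $x$, multiply by $2h_i$, and sum over $\Lambda$. Using (2.5), and then (2.3) at both points, we get

$$
2\|Ah\|^2=\lambda p\sum_{i\in\Lambda}h_i\big(\psi(y_i)-\psi(x_i)\big)
\le c\sum_{i\in\Lambda}\big(|x_i|^{p-2}+|y_i|^{p-2}\big)h_i^2<2\|Ah\|^2,
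$$

a contradiction. The count follows from Theorem 2.1(2).

For the norm bound, let $x\ne0$. Multiplying (2.4) by $x_i$ and summing gives $(Ax)^T(Ax-b)\le0$. By Theorem 2.1(2),

$$
\|x\|^2\le\sigma\|Ax\|^2\le\sigma\,x^TA^Tb\le\sigma\|x\|\,\|A^Tb\|. \qquad\square
$$

*Remark 2.1.* The ball in Corollary 2.1 lies inside the ball of [1, Corollary 2.1], whose radius has an additional positive term. That corollary is therefore true as stated, although its proof in [1] uses the uncorrected part (4). The convexity of $r^{p-2}$ is also the main ingredient of [3, Corollary 3.3]. The point added here is that a change of sign only helps in (2.5).

*Remark 2.2.* The data-fitting term enters (2.2) only through an upper bound for its midpoint difference. Suppose that it is replaced by a function $g$ whose gradient is Lipschitz continuous with constant $K>0$. Then

$$
\frac{g(x+h)+g(x-h)}2-g(x)\le\frac K2\|h\|^2,
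$$

and the choice $h=te_i$ with small $t$ gives $|x_i|>(\lambda p(1-p)/K)^{1/(2-p)}$ for every nonzero entry of a local minimizer. Thus, for local minimizers, the bound of [4, Theorem 2.2] does not require $g$ to be twice differentiable.

For completeness we include the other lower bound of [1], which comes from (2.4) much as it does there.

**THEOREM 2.2** (the first order bound). *Let $f(x^0)>0$, and put $L=\Big(\frac{\lambda p}{2\|A\|\sqrt{f(x^0)}}\Big)^{\frac1{1-p}}$. If $x$ is a local minimizer of $f$ with $f(x)\le f(x^0)$, then $|x_i|\ge L$ whenever $x_i\neq0$, and*

$$
\|x\|_0\le\min\left(m,\ \frac{f(x^0)}{\lambda L^p}\right).
$$

*Proof.* If $x_i\ne0$, then (2.4) gives

$$
\lambda p|x_i|^{p-1}\le2\|a_i\|\,\|Ax-b\|\le2\|A\|\sqrt{f(x^0)},
$$

so $|x_i|\ge L$. Hence $\lambda L^p\|x\|_0\le f(x)\le f(x^0)$. Finally, $\|x\|_0\le m$ by Theorem 2.1(2). □

In the excluded case $f(x^0)=0$, the condition $f(x)\le f(x^0)$ forces $x=0$.

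## 3. Lower bounds for the smoothed problem

For $\mu>0$, let $s_\mu(t)=|t|$ if $|t|>\mu$, and $s_\mu(t)=\frac{t^2}{2\mu}+\frac\mu2$ otherwise. The smoothed objective function of [1] is

$$
f_\mu(x)=\|Ax-b\|^2+\lambda\sum_{i=1}^n s_\mu(x_i)^p.
$$

Its lower bounds [1, Theorem 3.1] need no new calculation.

**THEOREM 3.1.** *Let $x$ be a local minimizer of $f_\mu$, and suppose that $|x_i|>\mu$. Then $|x_i|>L_i$. If also $f(x)\le f(x^0)$, then $|x_i|\ge L$, with $L$ as in Theorem 2.2.*

*Proof.* The difference $f_\mu(x+te_i)-f(x+te_i)$ is constant for small $|t|$. Hence $t=0$ is a local minimizer of $t\mapsto f(x+te_i)$. This is all that was used to obtain (2.2) for $h=te_i$ and (2.4) for the index $i$. These give the two bounds as before. □

The argument also covers minimizers with some entry equal to $\pm\mu$, where the Hessian of $f_\mu$ does not exist.

## 4. Examples on the sharpness of the bounds

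*Example 4.1* (the lower bound and the count). Let $A=I$, so that every $L_i$ equals $c^{1/(2-p)}$. Choose any $\tau>c^{1/(2-p)}$, and let every entry of $b$ equal $\beta=\tau+\frac{\lambda p}2\tau^{p-1}$. Then $f(x)=\sum_i\varphi(x_i)$, where $\varphi(t)=(t-\beta)^2+\lambda|t|^p$.

We have $\varphi'(\tau)=0$ and $\varphi''(\tau)=2-2c\tau^{p-2}>0$. Also $\varphi(t)-\varphi(0)\ge\lambda|t|^p-2\beta|t|\ge0$ for small $|t|$. So all $2^n$ points of $\{0,\tau\}^n$ are local minimizers of $f$. The constant in Theorem 2.1(1) therefore cannot be increased, and the count in Corollary 2.1 is attained for $A=I$.

*Example 4.2* (the factor $\sqrt k$ in the norm estimate). Let $p=\frac12$, $\lambda=4$, and $m=n=q^2+1$ for a positive integer $q$. Define

$$
u=\frac1q(0,1,\dots,1)^T,\qquad G=I+\frac12\big(e_1u^T+ue_1^T\big),\qquad A=G^{1/2}.
$$

The vectors $e_1$ and $u$ are orthonormal. The matrix $G$ has unit diagonal and smallest eigenvalue $\frac12$. Hence $A$ has unit columns, $\|G^{-1}\|=2$, and $\eta=2^{1/3}$. For $T>1$, put

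$$
x=(T,1,\dots,1)^T=Te_1+qu,\qquad y=x+G^{-1}\big(T^{-1/2}e_1+qu\big),\qquad b=Ay.
$$

The function $f$ is smooth near $x$, and

$$
\nabla f(x)=2G(x-y)+2\big(T^{-1/2}e_1+qu\big)=0.
$$

For any nonzero $h=\alpha e_1+w$ with $w\perp e_1$,

$$
h^T\nabla^2f(x)h=2h^TGh-T^{-3/2}\alpha^2-\|w\|^2=\big(1-T^{-3/2}\big)\alpha^2+\|w+\alpha u\|^2>0.
$$

So $x$ is a local minimizer, with $k=n$, $B=A$, and $(B^TB)^{-1}B^Tb=y$. Without the factor $\sqrt k$, part (4) would state that

$$
\|x\|\le\|y\|+2^{4/3}. \tag{4.1}
$$

Inverting $G$ on the span of $e_1$ and $u$ gives

$$
y=\left(T-\frac{2q}3+\frac4{3\sqrt T}\right)e_1+\left(\frac{7q}3-\frac2{3\sqrt T}\right)u.
$$

For $q=6$ and $T=100$ we have $\|y\|<\sqrt{96.2^2+14^2}<97.3$ and $2^{4/3}<2.6$, whereas $\|x\|>100$. Thus (4.1) fails, and with it both inequalities printed in [1, Theorem 2.1(4)].

For any fixed $q$, we have $\|x\|-\|y\|\to\frac23\sqrt{k-1}$ as $T\to\infty$. Since $\eta\|G^{-1}\|$ does not depend on $q$ or $T$, the factor $\sqrt k$ in Theorem 2.1(4) cannot be replaced by any function that is $o(\sqrt k)$.

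## 5. Final remarks

The lower bound and the linear independence of the active columns both come from the midpoint inequality (2.2). Apart from the parallelogram law, its only ingredient is that the even binomial coefficients of $(1+s)^p$ after the constant term are negative. Together with the first order equation (2.4), it yields the residual estimate, the corrected norm estimate, the bounds for the smoothed problem, and the uniqueness of a local minimizer with a given support.
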